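# Connected Subgraphs Suffice: A Direct Proof of the $\mathscr N$-WL Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neighbourhood WL ($\mathscr N$-WL) hierarchy measures graph neural networks by the induced subgraphs they can count near a node. Its central theorem, due to Wang et al. (2023), says that connected subgraphs on at most $t$ nodes are exactly as expressive as arbitrary subgraphs on $t$ nodes. The original proof recovers disconnected subgraph counts recursively, using Kocay's Vertex Theorem and a partial order on isomorphism types. We give a self-contained proof that obtains each such count by expanding a single product, with no recursion on subgraphs. The proof handles node colours and positions directly, and shows that the two algorithms agree at every iteration. We also state the conventions that the theorem needs and show that it fails when any one of them is dropped.

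## 1 Introduction

Counting small subgraphs is a common way to take graph neural networks beyond the Weisfeiler-Lehman test. Wang et al. (2023) organised this idea into a hierarchy. Their algorithm $\mathscr N(t,d)$-WL recolours a node using all induced subgraphs of order $t$ within distance $d$ of it. Their variant $\mathscr N^c(t,d)$-WL uses only connected induced subgraphs, of order at most $t$, and can be much cheaper on sparse graphs. Their Theorem 3.7 states that the two algorithms are equally expressive.

The difficult direction is to recover the number of copies of a disconnected pattern. The usual approach multiplies the counts of its pieces and subtracts the unwanted configurations. Many of those configurations are again disconnected, so they have to be counted first. This raises a question: *can a disconnected pattern be counted without counting any other disconnected pattern?*

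It can. Say that two node sets *touch* if they share a node or are joined by an edge. An induced copy of a pattern is a choice of copies of its components, no two of which touch. Inclusion–exclusion replaces the conditions "do not touch" by conditions "do touch". Connected sets linked by touching have a connected union, so only connected counts remain.

**Contributions.**

- We prove the equivalence theorem for all $t,d\ge1$, iteration by iteration (Theorem 3.2). The entire proof is Appendix A.1, and it invokes no outside result.
- We show that the conventions on neighbourhood size and positional types, which the original proof also uses, cannot be omitted (Proposition 3.4).
- As an application, we prove that the hierarchy is strict, using one family of graphs for each parameter (Corollary 3.5).

## 2 Related Work

The principle that connected subgraph counts determine disconnected ones goes back to Whitney (1932). Wang et al. (2023) derive the form they need from the product formula of Kocay (1982). They use induction on the order of the pattern and, within each order, solve for the types along a subsumption order. The reverse direction is the double counting of Kelly (1957), both in their proof and in ours.

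The shortest earlier argument we know uses induction on the number of components. It is written out by Hogan et al. (2024, Lemma 9), who call it standard; see also Pinar et al. (2017). It multiplies the counts of the components, classifies all possible unions, checks that each unwanted union has fewer components, and solves for the remaining term. Algorithms for bounded-degree graphs take longer routes, through homomorphism counts (Curticapean et al., 2017) or Newton's identities (Patel & Regts, 2017).

**Table 1:** Ways of recovering a disconnected induced count from connected counts.

| Argument | Intermediate quantities | How the count is extracted |
|---|---|---|
| Wang et al. | Other disconnected counts | Induction on order, then a partial order on types |
| Hogan et al. | Other disconnected counts | Induction on components |
| Curticapean et al. | Homomorphism counts | Change of basis |
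| Patel & Regts | Inverse power sums of roots | Newton's identities and a linear system |
| This paper | Connected counts only | One expansion |

Our expansion is borrowed. It is the first step of the Mayer expansion for a hard-core gas (see Scott & Sokal, 2005, Section 2.2), with connected sets as particles. The closest use in subgraph counting that we know is by DeMarco & Redlich (2012). They apply inclusion–exclusion to copies, not necessarily induced, of a graph with non-isomorphic components. From Kocay's argument we keep the grouping of tuples by their union, but we need it only for connected unions. Our contribution is the resulting proof of the equivalence theorem, together with the examples that delimit it.

## 3 Neighbourhood WL Algorithms

Graphs are finite and simple. We write $\rho$ for distance, $N_d(u)=\{v:\rho(u,v)\le d\}$, and $X_u=G[N_d(u)]$. A nonempty node set is identified with the subgraph it induces. To compare two graphs, we run an algorithm on their disjoint union. They are *distinguished* if their multisets of node colours differ at some iteration. Proofs are given in Appendix A.

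### 3.1 Subgraph Types

Given a node colouring $\varsigma$, each nonempty set $S$ in $X_u$ has a *type* $\tau(S)$, which combines its isomorphism type and its position relative to $u$. Types are compared across neighbourhoods. Sets with equal types under one node colouring also have equal types under any colouring that it refines.

The *standard type* of $S$ is the isomorphism class of $G[S]$ with each node $v$ labelled by $(\varsigma(v),\rho(u,v))$. Omitting the distances gives the *weak type*, used in the weak hierarchy of Wang et al. We allow any typing with the following two properties.

**Definition 3.1.** A typing is *admissible* if it satisfies:

- **(T1) Restriction.** If two sets have the same type, then some isomorphism between them preserves the type of every nonempty subset.
- **(T2) Composition.** The type of a set is determined by the multiset of the types of its components.

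Isomorphism classes of node-labelled graphs are admissible, whatever the labels. In particular, standard and weak types are admissible. The original proof uses both properties when it treats positions as an extension of isomorphism types. It needs (T1) to count the subgraphs of a type, and (T2) to identify a disconnected type with the union of its parts.

### 3.2 Connected Subgraphs

For a graph $X$ whose nonempty node sets have types, define the multisets
$$
D_t(X)=\{\!\{\tau(S):|S|=t\}\!\},\qquad
C_t(X)=\{\!\{\tau(S):1\le |S|\le t,\ S\text{ connected}\}\!\}.
$$
The algorithms $\mathscr N(t,d)$-WL and $\mathscr N^c(t,d)$-WL start from the same colouring. Their respective updates are
$$
\varsigma^{l+1}(u)=\mathrm{HASH}\big(\varsigma^l(u),D_t(X_u)\big),\qquad
\varsigma_c^{l+1}(u)=\mathrm{HASH}\big(\varsigma_c^l(u),C_t(X_u)\big).
$$
Here HASH is injective, and each algorithm computes types from its own current colouring. We call the second argument the *report* of $u$. Wang et al. group each report by isomorphism and positional type, which does not change the information in it.

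**Theorem 3.2** (Wang et al., 2023, Theorem 3.7)**.** *Let $t,d\ge1$ and fix an admissible typing.*

*(a) On every graph and at every iteration $l$, the colouring $\varsigma_c^l$ refines $\varsigma^l$.*

*(b) If every $d$-hop neighbourhood has at least $t$ nodes, then $\varsigma_c^l$ and $\varsigma^l$ define the same partition for every $l$. Hence $\mathscr N^c(t,d)$-WL and $\mathscr N(t,d)$-WL distinguish the same pairs of such graphs.*

The size condition in (b) is also present in the original argument. Wang et al. assume it "w.l.o.g." in the proof of their Lemma 1, whose counting they reuse in their Lemma 5.

**Remark 3.3.** The same proof covers two variants.

1. If a neighbourhood with fewer than $t$ nodes reports its own type in place of an empty multiset, then (b) holds for **all** graphs.
2. The coarsest positional type that Wang et al. permit is the radius $\max_{v\in S}\rho(u,v)$. For the typing by weak type and radius, (a) always holds, and the conclusion of (b) holds if every 1-hop neighbourhood has at least $t$ nodes.

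### 3.3 Necessity of the Conventions

The printed statement of Wang et al. has no size condition. Their definition asks only that positional types be invariant and separate sets of different radii. Read that literally, the statement is false.

**Proposition 3.4.** *Theorem 3.2(b) fails if any one of the size condition, (T1) and (T2) is dropped and the other two are kept. This remains so for invariant positional types that determine the radius.*

The example for (T1) uses the multiset of distances to $u$, as in Appendix D of Wang et al., recorded separately from the isomorphism type. The equivalence can then fail. It holds when each distance stays attached to its node, which is the standard type.

### 3.4 Strictness of the Hierarchy

The counting lemma behind Theorem 3.2 also gives the strictness results of Wang et al. (their Theorems 3.2 and 3.3) for standard types.

**Corollary 3.5.** *For standard types and all $t,d\ge1$, both $\mathscr N^c(t+1,d)$-WL and $\mathscr N^c(t,d+1)$-WL are strictly more expressive than $\mathscr N^c(t,d)$-WL. The same holds for $\mathscr N$-WL on graphs that meet the size condition for both algorithms being compared.*

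## 4 Conclusions

The equivalence of $\mathscr N$-WL and its connected variant follows from one inclusion–exclusion identity and one double count. The identity gives each disconnected count explicitly in terms of connected counts, so no ordering of patterns or system of equations is needed.

## A Proofs of Theorems

### A.1 Proofs for Connected Subgraphs (Theorem 3.2)

In both lemmas, $X$ ranges over a family of graphs with a common admissible typing. By (T1), the type of a set determines its order and whether it is connected.

**Lemma 1.** *$C_t(X)$ determines $D_k(X)$ for $1\le k\le t$.*

*Proof.* Fix a type $\theta$ of order $k$ whose components have types $\theta_1,\dots,\theta_q$. Let $n_\theta(X)$ be the number of sets of type $\theta$.

Connected sets that pairwise do not touch are exactly the components of their union. By (T1) and (T2), the pairwise non-touching tuples $(S_1,\dots,S_q)$ with $\tau(S_i)=\theta_i$ therefore list the sets of type $\theta$. Each set is listed $a$ times, where $a\ge1$ is the number of permutations fixing the sequence $(\theta_1,\dots,\theta_q)$. Writing $[\cdot]$ for an indicator and expanding the product, we get
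$$
a\,n_\theta(X)
=\sum_{\substack{S_1,\dots,S_q\\ \tau(S_i)=\theta_i}}\ \prod_{i<j}\big(1-[S_i\text{ touches }S_j]\big)
=\sum_{\Gamma}(-1)^{|E(\Gamma)|}\prod_{K}w_K(X). \tag{1}
$$
Here $\Gamma$ runs over the graphs on $\{1,\dots,q\}$ and $K$ over the components of $\Gamma$. The factor $w_K(X)$ counts the tuples $(S_i)_{i\in K}$ with $\tau(S_i)=\theta_i$ in which $S_i$ touches $S_j$ for every edge $ij$ of $K$. The term for $\Gamma$ factorises because different components constrain different variables.

Since $K$ and all the $S_i$ are connected, a tuple counted by $w_K(X)$ has a connected union $U$, of order at most $t$. By (T1), the number of these tuples with union $U$ depends only on $\tau(U)$. So $C_t(X)$ determines every $w_K(X)$, and hence $n_\theta(X)$. ∎

**Lemma 2** (Kelly's count)**.** *Among graphs with at least $t$ nodes, $D_t(X)$ determines $C_t(X)$.*

*Proof.* The size $\binom mt$ of $D_t(X)$ determines the order $m\ge t$ of $X$. By (T1), $D_t(X)$ determines the number of pairs $S\subseteq T$ with $|T|=t$ and $\tau(S)=\theta$. If $\theta$ has order $k\le t$, this number is $\binom{m-k}{t-k}\,n_\theta(X)$, and the binomial coefficient is positive. ∎

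*Proof of Theorem 3.2.* We prove (a) by induction on $l$. The initial colourings are equal. Suppose that $\varsigma_c^l$ refines $\varsigma^l$ and that $\varsigma_c^{l+1}(u)=\varsigma_c^{l+1}(v)$. Then $\varsigma_c^l(u)=\varsigma_c^l(v)$, and $C_t(X_u)=C_t(X_v)$ under $\varsigma_c^l$. By Lemma 1, $D_t(X_u)=D_t(X_v)$ under $\varsigma_c^l$. Equality of the colours and of these multisets persists under the coarser colouring $\varsigma^l$. Hence $\varsigma^{l+1}(u)=\varsigma^{l+1}(v)$.

For (b), exchange the two algorithms and use Lemma 2 in place of Lemma 1. ∎

**Example 1.** Suppose that an unlabelled graph has $m$ nodes, $e$ edges, $p$ induced paths on three nodes and $s$ triangles. For the type $\theta$ of three isolated nodes, group the graphs $\Gamma$ by their number of edges. Equation 1 becomes
$$
6n_\theta=m^3-3m(m+2e)+3(m+6e+2p+6s)-(m+6e+6s).
$$
Thus $n_\theta=\binom m3-(m-2)e+p+2s$.

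### A.2 Proofs for the Variants (Remark 3.3)

*Small neighbourhoods.* The singletons in $C_t(X)$ give the order $m$ of $X$. Lemma 1 then gives the modified report, which is $D_{\min(t,m)}(X)$. Conversely, a reported type of order less than $t$ is the type of the whole neighbourhood, so it determines $C_t(X)$ by (T1). All other reports are covered by Lemma 2. The induction on $l$ is unchanged. ∎

*Radius.* A set has radius at most $r$ exactly when it lies in $N_r(u)$. Taking partial sums and differences, the two reports are therefore equivalent to the lists of weak-type multisets
$$
\big(D_t(G[N_r(u)])\big)_{0\le r\le d}\quad\text{and}\quad\big(C_t(G[N_r(u)])\big)_{0\le r\le d}.
$$
The entries for $r=0$ are determined by the colour of $u$, which both algorithms retain. Apply Lemmas 1 and 2 to each entry with $r\ge1$, and use the same induction on $l$. ∎

### A.3 Proofs for Necessity of the Conventions (Proposition 3.4)

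All initial colourings are constant. We write $Z_n$ for the cycle on $n$ nodes and $2Z_n$ for two disjoint copies of it.

**The size condition.** Take standard types, $t=4$ and $d=1$, and compare $2Z_3$ with $Z_6$. Every neighbourhood has three nodes, so all reports of $\mathscr N(4,1)$-WL are empty. The connected variant finds a triangle only in $2Z_3$.

**Composition.** Extend the standard type by labelling each pair of nodes with its distance in $G$. This typing satisfies (T1). Take $t=d=2$ and compare $2Z_6$ with $Z_{12}$. Every $X_u$ is a five-node path centred at $u$. The new labels add nothing to a node or an edge, so the colouring of $\mathscr N^c(2,2)$-WL stays constant. However, $\mathscr N(2,2)$-WL finds a pair at distance 4 only in $Z_{12}$.

**Restriction.** Let the type of $S$ be the pair consisting of its weak type and the multiset $\{\!\{\rho(u,v):v\in S\}\!\}$. This typing satisfies (T2). Take $t=35$ and $d=2$. Build graphs $G$ and $H$ on ten blocks $B_i=\{i\}\times\{1,\dots,7\}$, with $i$ taken modulo 10:

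- Join $(i,a)$ to $(i+1,b)$ whenever $a\ne b$.
- Make every block other than $B_0$ and $B_5$ a clique.
- In each of $B_0$ and $B_5$, place a triangle and a disjoint 4-cycle. The triangle uses the indices $1,2,3$, except in block $B_5$ of $H$, where it uses $5,6,7$.

In both graphs, the 2-hop neighbourhood of $(i,a)$ is $W_i=B_{i-2}\cup\dots\cup B_{i+2}$, which has exactly 35 nodes. Its multiset of distances is determined by the degree of $(i,a)$. That degree is 14 if $i\in\{0,5\}$ and 18 otherwise.

Each $W_i$ contains only one of $B_0$ and $B_5$. Permuting the second coordinate therefore gives a block-preserving isomorphism $G[W_i]\to H[W_i]$. By induction on the iteration, the $\mathscr N(35,2)$-WL colour of $(i,a)$ depends only on $i$ and is the same in both graphs. So this algorithm does not distinguish them.

The report of $\mathscr N^c(35,2)$-WL gives the multiset of neighbour colours, from the singletons at distance 1. It also gives the number of triangles through the node, from the edges with distances $\{\!\{1,1\}\!\}$.

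Define the *level* of $(i,a)$ to be the cyclic distance from $i$ to $\{0,5\}$. Call $(i,a)$ *marked* if $a$ is an index of the triangle in the nearer of $B_0$ and $B_5$. After finitely many iterations, colours determine both attributes:

- Level 0 consists of the nodes of degree 14. Level 1 consists of their remaining neighbours, and level 2 of all other nodes.
- A node of level 0 lies in 51 triangles if it is marked, and in 50 otherwise.
- A node of level $j\in\{1,2\}$ has two marked neighbours of level $j-1$ if it is marked, and three otherwise.

A marked node of level 2 has four marked neighbours of level 2 in $G$, but five in $H$. Hence $\mathscr N^c(35,2)$-WL distinguishes the graphs. ∎

### A.4 Proofs for Strictness of the Hierarchy (Corollary 3.5)

The connected report for $(t,d)$ is obtained from the one for $(t+1,d)$ or $(t,d+1)$ by discarding types with too many nodes or too large a distance label. The induction on $l$ in Appendix A.1 then shows that expressivity does not decrease. It remains to give separating pairs, with constant initial colours. These pairs will meet the size condition, so Theorem 3.2 applies to them.

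**Increasing $d$.** In $2Z_{2d+2}$ and $Z_{4d+4}$, replace each node by a $t$-clique, and join the cliques of adjacent nodes completely. All $d$-hop neighbourhoods in the two graphs are isomorphic as rooted graphs, so the colouring for $(t,d)$ stays constant. The $(d+1)$-hop neighbourhoods have $t(2d+2)$ nodes in the first graph and $t(2d+3)$ in the second. The algorithm for $(t,d+1)$ detects this in one iteration.

**Increasing $t$.** Let $Y=2Z_{t+2}$ and $Y'=Z_{2t+4}$, and let $G$ and $H$ be their complements. Wang et al. use this pair for $t=2$; we show that it works for every $t$ and $d$.

Choose any root in each of $G$ and $H$, and label all nodes by their distance from it. Along the cycles of $Y$ and $Y'$, the labels read $2,0,2$ around the root and 1 elsewhere. In particular, every neighbourhood in $G$ or $H$ has at least $2t+2$ nodes.

For $k\le t$, the connected $k$-sets of either $Y$ or $Y'$ are $2t+4$ arcs. Every cycle has length at least $k+2$. So in both graphs, $k+2$ of the arcs spell the successive length-$k$ windows of the word $1^{k-1}\,2\,0\,2\,1^{k-1}$, and the others spell $1^k$. Thus $C_t(Y)=C_t(Y')$ for the labelled graphs, and Lemma 1 gives $D_k(Y)=D_k(Y')$ for all $k\le t$.

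Now complement every type and, if $d=1$, discard those containing the label 2. This shows that all nodes of $G$ and $H$ have the same report for $(t,d)$. The colouring therefore stays constant.

Finally, count the sets of $t+1$ nodes, all labelled 1, that induce a path in $Y$ or in $Y'$. In $Y$, the nodes labelled 1 induce a cycle on $t+2$ nodes and a path on $t-1$ nodes, so there are $t+2$ such sets. In $Y'$, they induce a path on $2t+1$ nodes, so there are $t+1$. Hence $\mathscr N(t+1,d)$-WL distinguishes $G$ from $H$. By Theorem 3.2(a), so does $\mathscr N^c(t+1,d)$-WL. ∎

## B Limitations and Future Work

Equation 1 has $2^{\binom q2}$ terms, and we do not claim that it gives a faster algorithm. Also, admissibility is sufficient for the equivalence but not necessary, as the radius typing in Remark 3.3 shows. We leave open the characterisation of all positional types for which the two algorithms agree.
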